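# THE VALUE OF METADATA IN ZERO-POOL ACTIVE LEARNING: EXACT LIMITS FOR ISOTROPIC INDEX MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A zero-pool learner chooses the conditions of an experiment and must accept whichever sample results. We determine how much this choice can save when both the metadata and the allocation are the best possible. Inputs are uniform on a sphere in $\mathbb R^d$, and the metadata has at most $K$ bins of equal mass, fixed before a uniformly oriented target is drawn. Measuring the saving by Fisher efficiency and letting $d\to\infty$, we find two scales. When $\log K\sim\tau\sqrt d$, metadata can translate the features that determine the label by up to $2\tau$, and can produce nothing beyond mixtures of such translations. For smooth, nondegenerate classifiers with a fixed number of such features, the optimal saving is then the value of a finite-dimensional design problem, and explicit product lattices approach it. When $\log K\sim\beta d$, the optimal saving for a homogeneous logistic classifier is exactly that of contracting its margins by the factor $K^{2/d}$. At low noise, halving that classifier's budget takes $d/2$ bits of metadata, but only about $0.78\sqrt d$ bits if the experimenter may also dictate the label. For noiseless homogeneous halfspaces without label control, we prove that the optimal budget for small error $\epsilon$ is $\Theta\big(d\log(1/\epsilon)+d/(\epsilon K^{2/d})\big)$, for even $d\ge4$ and $\log K\le 2^d$.

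## 1 INTRODUCTION

When data must be produced to order, a learner has no candidates to inspect. It can name a participant group, a machine setting or an environment, and then pay for one draw. Anonymous (2027) call this *zero-pool* active learning. Their algorithm, ZALMBIES, directs experiments toward metadata bins where the current model fails, and it roughly halves the budget on four benchmarks. They conclude that metadata suffices for choosing experiments.

That work leaves open how far the conclusion can extend. Its guarantees concern a linear surrogate for failure and do not bound the risk of the trained model. Its lattice of bins is supplied by hand, although an ablation shows that this choice matters greatly. Its comparison with pool-based learning depends on an arbitrary pool size. Three of its four benchmarks also let the experimenter choose the label, with no account of what that freedom contributes.

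These issues lead to one question: how much can the best metadata with $K$ bins save? We study it for metadata that is designed without knowledge of the target. The designer may otherwise use any function of the input, and the learner may use any allocation. Inputs are spherical, bins have equal mass, and the target has a uniformly random orientation.

We make four contributions. **(i)** For smooth, nondegenerate models depending on a fixed number of directions, we compute the limiting optimal Fisher efficiency at the scale $\log K\asymp\sqrt d$, with and without control of the label (Theorem 1). **(ii)** For homogeneous logistic regression we compute it at the scale $\log K\asymp d$ without label control (Theorem 3). **(iii)** Together these show that, for this model, label control lowers the metadata needed for a constant saving from order $d$ bits to order $\sqrt d$ bits. **(iv)** For noiseless homogeneous halfspaces without label control, we bound the budget of every adaptive policy from below. We match the bound up to an absolute constant for even $d\ge4$ and $\log K\le2^d$ (Theorem 4).

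## 2 RELATED WORK

**Pools and Restricted Queries** — Spherical halfspaces need $\Theta(d/\epsilon)$ random samples (Long, 1995), and $\Theta(d\log(1/\epsilon))$ labels when a large pool is available (Balcan & Long, 2013). Theorem 4 interpolates between these rates, and its algorithm uses the localization scheme of the latter paper. Sharma (2026) asks when a pool can replace membership queries. Kontonis et al. (2024) design families of regions for yes/no questions about a pool. Kleinberg et al. (2026) learn distributions from a given family of conditional samplers, and Harding et al. (2026) allocate a budget among given sources. We optimize over the samplers themselves. The nearest classical construction is a low-crossing partition (Chazelle & Welzl, 1989), which confines a hyperplane to about a $K^{-1/d}$ fraction of the cells. The optimal exponent for learning turns out to be twice as large.

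**Experimental Design and Label Control** — Our efficiency is that of locally optimal design (Chernoff, 1953), which Chaudhuri et al. (2015) apply to active maximum likelihood estimation. We also use the standard equivalence argument for convex design criteria (Pukelsheim, 2006). The benefit of sampling cases whose label conflicts with a cheap predictor is known from two-stage and local case-control designs (Breslow & Cain, 1988; Fithian & Hastie, 2014). Balcan & Hanneke (2012) study class-conditional queries. We are not aware of earlier work determining how many target-independent strata these gains require.

**Inner Products on Large Rectangles** — A bin and the set of targets that favor it form a rectangle, in the sense of communication complexity. Klartag & Regev (2011, Theorem 5.2) show that two spherical sets of measure $e^{-o(\sqrt d)}$ contain the expected proportion of orthogonal pairs, which already locates our first scale. That scale also appears in the protocol of Raz (1999). Chakrabarti & Regev (2012) and Rao & Yehudayoff (2022) prove anti-concentration on larger rectangles. The exponent $2/d$ can be read from the intersection inequality of Busemann (1953). Exact savings require more than these statements supply. Proposition 6 constrains every limit law at the first scale with the sharp radius. Proposition 7 derives the sharp width at the second scale from the inequality of Beckner (1975).

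## 3 METHODOLOGY

We first define metadata and queries, and then the saving and the small design problem that will govern it. Logarithms are natural, and $K$ bins amount to $\log_2K$ bits.

### 3.1 PROBLEM SETTING

**Metadata.** Let $Q$ be uniform on $\{x\in\mathbb R^d:|x|^2=d\}$. A *scheme of size $K$* is a list of probability laws $P_1,\dots,P_K$ with
$$\frac1K\sum_{k=1}^KP_k=Q. \tag{1}$$
This includes every partition into cells of equal mass, as well as randomized assignments of inputs to bins. It implies $P_k\le KQ$. The learner knows the scheme.

**Target.** After the scheme is fixed, a matrix $W\in\mathbb R^{d\times r}$ with orthonormal columns is drawn uniformly. The label lies in a finite set and has law $p(y\mid z)$, where $z=W^\top x$. The integer $r$ and the *link* $p$ do not depend on $d$. We call the link *smooth* if it is positive and $C^1$ and its scores $s_y=\nabla_z\log p(y\mid z)$ are bounded. A softmax applied to any Lipschitz $C^1$ network with $r$ first-layer units is an example.

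**Queries.** A *free* query names a bin $k$ and returns $x\sim P_k$ with its label. Under *label control* the learner may also name a pair $(k,y)$, and receives $x\sim P_k$ conditioned on having label $y$. Every query costs one unit.

### 3.2 THE SAVING

Regard $W$ as a parameter in $\mathbb R^{d\times r}$. The two kinds of query have Fisher information
$$F_k=\mathbb E_{P_k}\big[s_y(z)s_y(z)^\top\otimes xx^\top\big],\qquad F_{k,y}=\operatorname{Cov}_{P_k}\big(s_y(z)\otimes x\ \big|\ y\big).$$
An allocation $\xi$ is a distribution over the allowed queries, and $F_\xi$ is the corresponding average. Random sampling has information $F_Q=K^{-1}\sum_kF_k$.

In classical large-sample theory, maximum likelihood on $N$ queries has excess log-loss under $Q$ of about $\operatorname{tr}(F_QF_\xi^{-1})/(2N)$. A pilot sample of vanishing relative size suffices to choose $\xi$. The factor by which metadata reduces the budget is therefore
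$$S(W)=\sup_\xi\frac{rd}{\operatorname{tr}(F_QF_\xi^{-1})},\qquad S_d(K)=\sup_{\text{schemes of size}\,\le K}\mathbb E\,S(W). \tag{2}$$
We take (2) as the definition of the saving. Random sampling has value $1$, and halving the budget means value $2$.

### 3.3 A DESIGN PROBLEM IN $r$ DIMENSIONS

Let $Z\sim N(0,I_r)$. For a translation $T\in\mathbb R^r$, put $z=T+Z$, draw $y\sim p(\cdot\mid z)$, and define
$$J(T)=\mathbb E\big[s_y(z)s_y(z)^\top\big],\qquad J_y(T)=\mathbb E\big[s_y(z)s_y(z)^\top\ \big|\ y\big].$$
Let $\mathcal C_\tau$ be the convex hull of $\{J(T):|T|\le2\tau\}$ when queries are free. Under label control, let it be the convex hull of all $J_y(T)$ with $|T|\le2\tau$. Writing $J_0=J(0)$, set
$$S^*(\tau)=\max_{J\in\mathcal C_\tau}\frac{r}{\operatorname{tr}(J_0J^{-1})}. \tag{3}$$
A singular matrix is given the value zero in (2) and (3). The link is *nondegenerate* if $J_0$ is invertible and $F_Q$ is invertible for all large $d$.

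## 4 RESULTS

The *argmax lattice* with $m$ levels and $D$ dimensions takes $D$ disjoint groups of $m$ input coordinates and records which coordinate is largest in each group. Its $m^D$ bins have equal mass.

**Theorem 1** (The value of $\sqrt d$ bits). *Fix a smooth, nondegenerate link and $\tau\ge0$. If $\log K/\sqrt d\to\tau$, then
$$S_d(K)\to S^*(\tau),$$
both with free queries and with label control. Argmax lattices with a sufficiently large constant number of levels come arbitrarily close to this limit.*

In particular, $o(\sqrt d)$ bits save nothing with free queries. With label control they save only what rebalancing the classes would save without any metadata.

Now take $r=1$, $y\in\{\pm1\}$ and the homogeneous logistic link $p(y\mid z)=\sigma(\kappa yz)$, where $\sigma(t)=1/(1+e^{-t})$. Large $\kappa$ means low noise. Write $\Psi(u)=\mathbb E\,\sigma'(uZ)$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

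**Corollary 2** (The value of choosing the label). *For the homogeneous logistic link, free queries give $S^*(\tau)=1$ for every $\tau$. Label control gives
$$S^*(\tau)=\frac{\mathbb E\big[\sigma(-\kappa z)\,\sigma(\kappa z)^2\big]}{\Psi(\kappa)\,\mathbb E\,\sigma(-\kappa z)},\qquad z\sim N(2\tau,1), \tag{4}$$
which tends to $e^{-2\tau^2}/\big(2\Phi(-2\tau)\big)$ as $\kappa\to\infty$.*

The last expression equals $2$ at $\tau\approx0.544$, which is about $0.78\sqrt d$ bits. The best query selects a bin pushed to one side of the boundary and demands a label from the other side. Without that option, much more metadata is needed.

**Theorem 3** (The value of $d$ bits). *For the homogeneous logistic link with fixed $\kappa>0$ and free queries, if $\log K/d\to\beta\in(0,\infty)$, then
$$S_d(K)\to\frac{\Psi(\kappa e^{-2\beta})}{\Psi(\kappa)}. \tag{5}$$*

Since $u\Psi(u)=\int\sigma'(t)\varphi(t/u)\,dt$ increases to $\varphi(0)$, the limit (5) is below $e^{2\beta}$ and tends to it as $\kappa\to\infty$. Halving the budget thus takes at least $d/2$ bits to leading order, and this is sharp at low noise.

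The same law holds at finite budgets and in finite dimension. Let $y=\operatorname{sign}\langle w,x\rangle$ with $w$ a uniform unit vector. Let $N(d,K,\epsilon)$ be the smallest number of free queries with which some scheme of size at most $K$ and some adaptive policy output, with probability at least $3/4$, a homogeneous halfspace of $Q$-error at most $\epsilon$.

**Theorem 4** (Noiseless halfspaces). *There are absolute constants $c,C,\epsilon_0>0$ such that, for $d\ge4$, $K\ge1$ and $\epsilon\le\epsilon_0$,
$$N(d,K,\epsilon)\ \ge\ c\left(d\log\frac1\epsilon+\frac{d}{\epsilon K^{2/d}}\right).$$
If also $d$ is even and $\log K\le2^d$, the reverse inequality holds with $C$ in place of $c$. The upper bound then holds for every target $w$.*

Apps. A–D contain the proofs.

## 5 DISCUSSION

Theorem 3 gives an exchange rate between metadata and a pool. A pool $\rho$ times the size of the budget saves at most the factor $\rho$, and at low noise it approaches that factor by keeping the points nearest the boundary. For the logistic model, it is then worth $(d/2)\log_2\rho$ bits. Label control can exceed any pool. As $\tau\to\infty$, (4) tends to $1/\Psi(\kappa)$, whereas $\sigma'\le1/4$ limits every selection of inputs with freely drawn labels to $1/(4\Psi(\kappa))$.

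The results also support realized failure as the signal for acquisition. For the logistic link, $s_y^2$ is $\kappa^2/2$ times the Brier score of the true model. Lemma 5(a) therefore bounds the saving, asymptotically, by the largest mean Brier score of a query divided by the mean under $Q$. Our constructions attain the optimal saving using only queries whose failure is near that maximum, plus a small random sample.

The scope has limits. Theorems 1 and 3 concern Fisher efficiency, so the budget tends to infinity before the dimension does. We have no finite-budget result under label control, and Theorem 3 is proved only for the logistic link. The policy in Theorem 4 is not claimed to be computationally efficient.

Real metadata may also be aligned with the task, and real inputs are not spherical. A limited amount of alignment is covered: $L$ schemes of size $K$ together form a scheme of size $KL$, so choosing among them with knowledge of the target is subject to our bounds at size $KL$. The lattices of Anonymous (2027) have fewer than ten bits. Our theorems do not apply directly to those benchmarks, but they point to task alignment, low effective dimension and label control as the sources of gain to test.

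## 6 CONCLUSIONS

For spherical inputs and balanced metadata fixed in advance, the value of metadata can be computed. Order $\sqrt d$ bits translate the relevant features, and order $d$ bits are needed to concentrate them near a homogeneous linear boundary. Choosing the label turns translation into such concentration. For homogeneous logistic regression, this reduces the metadata required to halve the budget from linear in the dimension to its square root.

## REFERENCES

Anonymous. Zero-pool active learning: Choosing experiments through metadata alone. Under review at ICLR, 2027.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

M.-F. Balcan and S. Hanneke. Robust interactive learning. In *COLT*, 2012.

M.-F. Balcan and P. M. Long. Active and passive learning of linear separators under log-concave distributions. In *COLT*, 2013.

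W. Beckner. Inequalities in Fourier analysis. *Annals of Mathematics*, 102, 1975.

N. E. Breslow and K. C. Cain. Logistic regression for two-stage case-control data. *Biometrika*, 75, 1988.

H. Busemann. Volume in terms of concurrent cross-sections. *Pacific Journal of Mathematics*, 3, 1953.

A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 41, 2012.

K. Chaudhuri, S. Kakade, P. Netrapalli, and S. Sanghavi. Convergence rates of active learning for maximum likelihood estimation. In *NeurIPS*, 2015.

B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4, 1989.

H. Chernoff. Locally optimal designs for estimating parameters. *Annals of Mathematical Statistics*, 24, 1953.

W. Fithian and T. Hastie. Local case-control sampling: Efficient subsampling in imbalanced data sets. *Annals of Statistics*, 42, 2014.

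S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 17, 2016.

M. O. Harding, V. Singh, and K. Kandasamy. Learning from biased and costly data sources: Minimax-optimal data collection under a budget, 2026. arXiv:2602.17894.

B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. In *STOC*, 2011. arXiv:1009.3640.

J. Kleinberg, A. Saberi, X. Tan, and G. Velegkas. Learning distributions from multiple data providers, 2026. arXiv:2607.24732.

V. Kontonis, M. Ma, and C. Tzamos. Active learning with simple questions. In *COLT*, 2024.

P. M. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Transactions on Neural Networks*, 6, 1995.

F. Pukelsheim. *Optimal Design of Experiments*. SIAM, 2006.

A. Rao and A. Yehudayoff. Anti-concentration and the exact Gap-Hamming problem, 2022. arXiv:2201.01374.

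R. Raz. Exponential separation of quantum and classical communication complexity. In *STOC*, 1999.

D. Sharma. When can unlabeled data pools replace membership queries?, 2026. arXiv:2610.41001.

V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36, 1965.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

## A FROM INFORMATION PER QUERY TO THE SAVING

Throughout, $\Pi_E$ is the orthogonal projection onto $E$, $W^\perp$ is the complement of the column space of $W$, and $o_P(1)$ denotes convergence to zero in probability as $d\to\infty$.

**Lemma 5** (Two bounds on the saving). *Assume a smooth, nondegenerate link.*

*(a) Fix $J_*\succ0$, and put $v=\operatorname{tr}(J_0J_*^{-1})$ and $\Gamma=J_*^{-1}J_0J_*^{-1}$. Let $\Theta(W)$ be the maximum over allowed queries of $\mathbb E[s_y(z)^\top\Gamma s_y(z)]$, the expectation being over the query's outcome. Uniformly over schemes and targets,
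$$S(W)\le(1+o(1))\,r\,\Theta(W)/v^2 .$$*

*(b) Fix $J\succ0$. Suppose $\mathcal V\subseteq W^\perp$ has dimension $d-o(d)$, and the compression of some $F_\xi$ to $\mathbb R^r\otimes\mathcal V$ is within $o_P(1)$ of $J\otimes I_{\mathcal V}$ in operator norm. Then $S(W)\ge r/\operatorname{tr}(J_0J^{-1})-o_P(1)$.*

*Proof.* The law $Q$ is invariant under orthogonal maps of $W^\perp$, and these maps fix $z$. Hence $F_Q$ preserves $\mathbb R^r\otimes W^\perp$ and acts there as $J_{0,d}\otimes I$, where
$$J_{0,d}=\frac{\mathbb E_Q[s_ys_y^\top(d-|z|^2)]}{d-r}\to J_0 .$$

(a) Put $A=J_0^{1/2}\otimes\Pi_{W^\perp}$ and $B=J_*^{-1}J_0^{1/2}\otimes I_d$. Then $F_Q\succeq(1-o(1))AA^\top$ and $BB^\top=\Gamma\otimes I_d$. A covariance is at most the second moment and $|x|^2=d$, so $\operatorname{tr}(B^\top F_\xi B)\le d\,\Theta(W)$. Cauchy–Schwarz gives
$$\operatorname{tr}(A^\top F_\xi^{-1}A)\,\operatorname{tr}(B^\top F_\xi B)\ge(\operatorname{tr}A^\top B)^2=v^2(d-r)^2,$$
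and (a) follows.

(b) Mix $\xi$ with a fixed fraction $\zeta$ of random sampling to obtain $\xi'$. The matrix $F_Q^{-1/2}F_{\xi'}F_Q^{-1/2}$ has all eigenvalues at least $\zeta$. By Cauchy interlacing, its largest $r\dim\mathcal V$ eigenvalues dominate those of its compression to $\mathbb R^r\otimes\mathcal V$. Therefore
$$\operatorname{tr}(F_QF_{\xi'}^{-1})\le\frac{\dim\mathcal V}{1-\zeta}\big(\operatorname{tr}(J_0J^{-1})+o_P(1)\big)+\frac{r(d-\dim\mathcal V)}{\zeta}.$$
Divide by $d$, let $d\to\infty$, and then let $\zeta\to0$. □

## B TRANSLATION AT THE SCALE $\sqrt d$

### B.1 WHAT A BIN CAN DO TO THE FEATURES

**Proposition 6** (Only translations survive). *Let $\phi:\mathbb R^r\to\mathbb R$ be bounded and continuous, and let $\log K/\sqrt d\to\tau$. For any sequence of schemes of size at most $K$,
$$\max_k\int\phi(W^\top x)\,dP_k(x)\le\max_{|T|\le2\tau}\mathbb E\,\phi(T+Z)+o_P(1).$$*

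*Proof.* Suppose that, along a subsequence, the left side exceeds the maximum on the right by $\eta>0$ with probability at least $\eta$. Then one bin $k$ does so on a set $A$ of targets of measure at least $\eta/K$. Draw $W$ uniformly from $A$ and $x\sim P_k$ independently. We will show that, along a further subsequence, $W^\top x$ converges in law to $T+Z$ with $T$ independent of $Z$ and $|T|\le2\tau$. This contradicts the choice of $A$.

*Coupling with Gaussians.* Put $G=\sqrt d\,WR$ and $g=\rho x$. Here $R$ and $\rho$ are independent of each other and of $(W,x)$, $dR^2$ is an $r\times r$ Wishart matrix with $d$ degrees of freedom, and $d\rho^2\sim\chi^2_d$. Then $R\to I_r$ and $\rho\to1$ in probability. Each of $G$ and $g$ has density at most $K/\eta$ with respect to the standard Gaussian measure $\gamma$ on its space.

Let $P$ be either law, and set
$$\delta=\sqrt{2\log(Kd/\eta)}+\sqrt{2\log d}.$$
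Gaussian isoperimetry states that the closed $\delta$-neighborhood $C^\delta$ of a set $C$ has $\gamma(C^\delta)\ge\Phi(\Phi^{-1}(\gamma(C))+\delta)$ (Bakry et al., 2014). If $P(C)>1/d$, then $\gamma(C)\ge\eta/(Kd)$, and so $\gamma(C^\delta)\ge1-1/d$. Thus $P(C)\le\gamma(C^\delta)+1/d$ for every closed $C$. By Strassen's theorem (1965), this condition gives a coupling of $P$ and $\gamma$ at distance at most $\delta$ except with probability $1/d$.

Consequently, outside an event of probability $2/d$,
$$G=G_0+U,\qquad g=g_0+u.$$
Here $G_0$ and $g_0$ are standard Gaussian, the pairs $(G_0,U)$ and $(g_0,u)$ are independent, and $\|U\|_F,|u|\le\delta$ always. The cross terms $G_0^\top u/\sqrt d$ and $U^\top g_0/\sqrt d$ have second moments at most $r\delta^2/d\to0$. Hence
$$\rho R\,W^\top x=\frac{G^\top g}{\sqrt d}=Z_d+T_d+o_P(1),\qquad Z_d=\frac{G_0^\top g_0}{\sqrt d},\quad T_d=\frac{U^\top u}{\sqrt d}.$$
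We have $Z_d\Rightarrow Z$ and $|T_d|\le\delta^2/\sqrt d\to2\tau$.

*Asymptotic independence.* Fix $\lambda\in\mathbb R^r$. View
$$h(G_0,g_0)=e^{i\langle\lambda,Z_d\rangle}-e^{-|\lambda|^2/2}$$
as the kernel of an operator between Gaussian $L^2$ spaces. If $g_0'$ is an independent copy of $g_0$, then
$$\|h\|_{\rm op}^4\le\mathbb E_{g_0,g_0'}\Big|\mathbb E_{G_0}\,h(G_0,g_0)\overline{h(G_0,g_0')}\Big|^2 .$$
The inner expectation equals
$$e^{-|\lambda|^2|g_0-g_0'|^2/2d}-e^{-|\lambda|^2/2}\Big(e^{-|\lambda|^2|g_0|^2/2d}+e^{-|\lambda|^2|g_0'|^2/2d}\Big)+e^{-|\lambda|^2}.$$
It is bounded and tends to zero in probability, so $\|h\|_{\rm op}\to0$.

A monomial of degree $\ell$ in $T_d$ has the form $\langle a(U),b(u)\rangle$. Here $a$ is a tensor product of $\ell$ columns of $d^{-1/4}U$, and $b=(d^{-1/4}u)^{\otimes\ell}$. Both have norm at most $(\delta d^{-1/4})^\ell=O(1)$. Expand the inner product in coordinates, and condition $a$ on $G_0$ and $b$ on $g_0$. This gives
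$$\big|\mathbb E[h\,\langle a,b\rangle]\big|\le\|h\|_{\rm op}\sum_n\|a_n\|_{L^2}\|b_n\|_{L^2}\le\|h\|_{\rm op}\|a\|_{L^2}\|b\|_{L^2}\to0 .$$
Since $T_d$ is bounded, polynomials suffice as test functions. Every subsequential limit of $(Z_d,T_d)$ therefore has independent components, as required. □

### B.2 PROOFS OF THEOREM 1 AND COROLLARY 2

*Proof of Theorem 1. Upper bound.* Let $J_*$ attain (3), and define $v$ and $\Gamma$ as in Lemma 5(a), so that $S^*(\tau)=r/v$. Differentiating $\operatorname{tr}(J_0J^{-1})$ along segments starting at $J_*$ shows that
$$\operatorname{tr}(\Gamma J)\le v\qquad\text{for all }J\in\mathcal C_\tau. \tag{6}$$
Put $\psi_y=p(y\mid\cdot)\,s_y^\top\Gamma s_y$. For free queries, apply Proposition 6 to $\sum_y\psi_y$. By (6), $\Theta(W)\le v+o_P(1)$.

Under label control, apply it instead to $\psi_y-v\,p(y\mid\cdot)$ and to $-p(y\mid\cdot)$ for each $y$. Together with (6), the first application gives
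$$\int\psi_y\,dP_k\le v\int p(y\mid\cdot)\,dP_k+o_P(1)$$
uniformly in $k$. The second shows that, with probability tending to one, the integral on the right is bounded away from zero uniformly in $k$. Free queries are mixtures of controlled ones, so again $\Theta(W)\le v+o_P(1)$. Since $\Theta$ is bounded, Lemma 5(a) gives $\limsup S_d(K)\le r/v$.

*Lower bound.* Suppose first that $\tau>0$. Fix $m\ge2$ and take $D=\lfloor\log K/\log m\rfloor$. Let $\mu_m$ be the expected maximum of $m$ standard normals, and put
$$\rho_m=\frac{m}{m-1}\cdot\frac{\tau\mu_m^2}{\log m}.$$
Then $\rho_m\to2\tau$ as $m\to\infty$.

Given $T=|T|e$ with $|e|=1$ and $|T|\le\rho_m$, choose a bin as follows. In each of the first $D'=\lfloor D|T|/\rho_m\rfloor$ groups, select the coordinate at which $We$ is largest. In the other groups select the first coordinate.

A sample from this bin is $x=\sqrt d\,g/|g|$, where $g$ is a standard Gaussian vector conditioned on the selected maxima. We have $|g|^2/d\to1$. In a group with selected coordinate $i$, the mean $\bar g$ of $g$ is
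$$\frac{m\mu_m}{m-1}\Big(e_i-\frac1m\mathbf 1\Big),$$
and $\bar g$ vanishes outside the groups.

Write $We$ as a normalized Gaussian vector. The law of large numbers gives
$$\langle We,\bar g\rangle=\frac{m\mu_m^2}{m-1}\cdot\frac{D'}{\sqrt d}+o_P(1)=|T|+o_P(1).$$
For a unit vector $e'\perp e$, the vector $We'$ is uniform on the unit sphere of $(We)^\perp$ given $We$, while $\bar g$ depends only on $We$. Hence $\mathbb E\langle We',\bar g\rangle^2=O(D/d)\to0$, and so $W^\top\bar g\to T$.

The $Dm$ grouped rows of $W$ have total squared norm $o_P(1)$. They therefore contribute vanishing variance to $W^\top g$, while the other rows contribute a Gaussian vector with covariance $I_r-o_P(1)$. Thus, conditionally on $W$, the law of $W^\top x$ converges in probability to that of $T+Z$.

Let $\mathcal V$ be the orthogonal complement of the columns of $W$ and the grouped coordinates. It has dimension $d-o(d)$. Orthogonal maps of $\mathcal V$ preserve the bin and fix $z$, and $|\Pi_{\mathcal V}x|^2/\dim\mathcal V$ is bounded and tends to $1$. The compressions of $F_k$ and $F_{k,y}$ to $\mathbb R^r\otimes\mathcal V$ are therefore
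$$(J(T)+o_P(1))\otimes I_{\mathcal V}\qquad\text{and}\qquad(J_y(T)+o_P(1))\otimes I_{\mathcal V}.$$
For the second, the same symmetry makes the mean term in the covariance vanish on this subspace.

By continuity, $J_*$ is approximated by a finite convex combination of the generators of $\mathcal C_\tau$ with $|T|<2\tau$. Take $m$ large enough to realize all of these translations, and apply Lemma 5(b). If $\tau=0$, the same argument applies with a single bin and $\mathcal V=W^\perp$. □

*Proof of Corollary 2.* For $r=1$, (3) is the largest generator of $\mathcal C_\tau$ divided by $J_0=\kappa^2\Psi(\kappa)$. The function $J(T)=\kappa^2\,\mathbb E\,\sigma'(\kappa(T+Z))$ is a convolution of even unimodal functions, so it is largest at $T=0$.

Next, $J_{-1}(T)$ is the mean of the increasing function $\kappa^2\sigma(\kappa z)^2$ under the density proportional to $\varphi(z-T)\sigma(-\kappa z)$. These densities form an exponential family in $T$, so $J_{-1}$ is increasing. Since $J_{+1}(T)=J_{-1}(-T)$, this proves (4).

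Finally, $\int\sigma(-t)\sigma(t)^2dt=1/2$. As $\kappa\to\infty$, $\kappa$ times the numerator of (4) tends to $\varphi(2\tau)/2$, and $\kappa$ times its denominator tends to $\varphi(0)\Phi(-2\tau)$. □

## C CONTRACTION AT THE SCALE $d$

### C.1 AN UNCERTAINTY PRINCIPLE FOR BINS

Write $\hat f(u)=\int e^{i\langle u,x\rangle}f(x)\,dx$.

**Proposition 7** (Minimum width of a margin distribution). *Let $f_1,\dots,f_K$ be probability densities on $\mathbb R^d$ bounded by $L$, and let $w$ have a density bounded by $L'$. Define $\omega>0$ by
$$\omega^{-d}=KLL'(2\pi e)^dd^{-d/2}.$$
Then, for every real $\lambda$,
$$\mathbb E\max_k|\hat f_k(\lambda w)|\le\begin{cases}e^{-\lambda^2\omega^2/2},&\lambda^2\omega^2\le d/2,\\[2pt]\big(d/(2e\lambda^2\omega^2)\big)^{d/4},&\lambda^2\omega^2>d/2.\end{cases}$$*

*Proof.* The case $\lambda=0$ is trivial. For real $j\ge2$ and $q=j/(j-1)$, Beckner's inequality (1975) reads
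$$\int|\hat f|^j\le(2\pi)^d\big(q^{j-1}/j\big)^{d/2}\|f\|_q^j .$$
Here $q^{j-1}\le e$, and $\|f_k\|_q^j\le L$ because $\int f_k=1$. Therefore
$$\sum_k\mathbb E|\hat f_k(\lambda w)|^j\le KLL'|\lambda|^{-d}(2\pi)^d(e/j)^{d/2}=\Big(\frac{d}{ej\lambda^2\omega^2}\Big)^{d/2}.$$
The $j$th root of the left side bounds the expected maximum. Take $j=d/(\lambda^2\omega^2)$ in the first case and $j=2$ in the second. □

To apply this to a scheme, multiply $x\sim P_k$ by an independent radius in $[0,1]$ with density $dt^{d-1}$. The result has density at most $L=K/(V_dd^{d/2})$, where $V_d$ is the volume of the unit ball. Stirling's formula gives $V_d^{1/d}\sim\sqrt{2\pi e/d}$. Consequently,
$$\omega=(1+o(1))K^{-2/d}\ \text{ for $w$ uniform in the unit ball},\qquad\omega\ge cK^{-2/d}\ \text{ for }w\sim N(0,I/d). \tag{7}$$
Shrinking $x$ or $w$ can only increase a function of $\langle w,x\rangle$ that is decreasing in its absolute value. For such functions, upper bounds after shrinking apply before it as well.

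### C.2 PROOF OF THEOREM 3

*Upper bound.* Write $w=W$ and $\iota(t)=\sigma'(\kappa t)$. Lemma 5(a) with $J_*=J_0$ gives
$$S(w)\le\frac{1+o(1)}{\Psi(\kappa)}\max_k\int\iota(\langle w,x\rangle)\,dP_k .$$
The Fourier transform of $\sigma'$ is $\pi\lambda/\sinh(\pi\lambda)>0$. Hence $\iota(t)=\int e^{i\lambda t}\nu(d\lambda)$ for a finite positive measure $\nu$. Shrink $x$ and $w$ into their balls as above, and apply Proposition 7:
$$\mathbb E\max_k\int\iota\,dP_k\le\int e^{-\lambda^2\omega^2/2}\nu(d\lambda)+\nu\{\lambda^2\omega^2>d/2\}=\Psi(\kappa\omega)+o(1).$$
For a scheme of size $K$, (7) gives $\omega\to e^{-2\beta}$. Smaller schemes have larger $\omega$ and satisfy the same bound.

*Lower bound.* Fix $b\in(e^{-2\beta},1)$, and choose $a<1/2$ with $4a(1-a)=b^2$. For a subspace $E$ of dimension $\lfloor d/2\rfloor$, put
$$B_E=\{x:|\Pi_Ex|^2\le ad\}.$$
Call $E$ *good* for $w$ if $|\Pi_Ew|^2\ge1-a$.

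These squared projections have beta distributions with parameters $d/4+O(1)$. It follows that $\alpha=Q(B_E)$ and $\alpha'=\Pr(E\text{ is good})$ both equal $b^{d/2}e^{o(d)}$. Thus $K\alpha$ and $K\alpha'$ grow exponentially. Conditional on the two events, $|\Pi_Ex|^2/d\to a$ and $|\Pi_Ew|^2\to1-a$. The components of $x$ in $E$ and $E^\perp$ still have independent uniform directions. Each contributes limiting variance $2a(1-a)$ to the margin, so
$$\langle w,x\rangle\Rightarrow N(0,b^2). \tag{8}$$

Draw $E_1,\dots,E_K$ independently and uniformly. Put $f_k=\mathbf 1_{B_{E_k}}/\alpha$ and $\bar f=K^{-1}\sum_kf_k$, as densities relative to $Q$. To enforce (1), define
$$\tilde f_k=\frac{f_k}{\max(1,\bar f)},\qquad m_k=1-\int\tilde f_k\,dQ,\qquad f_k'=\tilde f_k+\frac{m_k}{\bar m}(1-\bar f)_+ ,$$
where $\bar m=K^{-1}\sum_km_k=\int(1-\bar f)_+dQ$. The last term is omitted if $\bar m=0$.

The $f'_k$ are probability densities with average exactly $1$, so they form a scheme. The total variation distance between $f_k$ and $f'_k$ is at most $m_k$. A variance bound at each $x$ gives $\mathbb E\bar m\le(K\alpha)^{-1/2}$. Averaging over $w$ first gives
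$$\mathbb E\Big[\frac1{K\alpha'}\sum_{k\text{ good}}m_k\Big]=\mathbb E\bar m .$$
Every information matrix has Frobenius norm at most $\kappa^2d$. The repair therefore changes the average information of the good bins by $o_P(1)$.

Given $w$, the subspaces are independent, and about $K\alpha'$ of them are good. By Chebyshev's inequality, the average information of the good $f_k$ is within $o_P(1)$ of its conditional mean in Frobenius norm. That mean is invariant under orthogonal maps fixing $w$. On $w^\perp$ it is therefore the scalar
$$\frac{\kappa^2\,\mathbb E[\iota(t)(d-t^2)]}{d-1}\to\kappa^2\Psi(\kappa b),\qquad t=\langle w,x\rangle,$$
by (8). Lemma 5(b) gives $S(w)\ge\Psi(\kappa b)/\Psi(\kappa)-o_P(1)$ over the random scheme and target. Some deterministic scheme does at least as well in expectation. Let $b\downarrow e^{-2\beta}$. □

## D FINITE BUDGETS: PROOF OF THEOREM 4

Here $c$ and $C$ denote absolute constants that may change between occurrences.

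### D.1 THE LOWER BOUND

Only the direction of $w$ matters, so take $w\sim N(0,I/d)$. We use Fano's inequality in the following form. If every fixed guess succeeds with probability at most $e^{-\ell}$, and a guess based on data succeeds with probability at least $1/2$, then the data carry at least $\ell/2-\log2$ nats about $w$. The same holds conditionally on side information.

Given the past and the chosen bin, the input is independent of $w$. Each query thus carries at most $\log2$ nats. A fixed guess is within angle $\pi\epsilon$ of $w$ with probability at most $(C\epsilon)^{d-1}$. This proves $N\ge cd\log(1/\epsilon)$.

For the other term, condition on $w_0=w+\eta w'$, where $w'$ is an independent copy of $w$ and $\eta=C_0\epsilon\le1$. Given $w_0$, the vector $w$ is Gaussian with covariance between $\eta^2I/(2d)$ and $\eta^2I/d$.

With probability at least $1/2$, the output $\hat w$ has error at most $\epsilon$ and $|w|\le2$. The projection of $w$ onto $\hat w^\perp$ then lies in a ball of radius $2\pi\epsilon$. For a fixed guess, that event has conditional probability at most $(C\epsilon/\eta)^{d-1}$, which is at most $e^{-2d}$ for large $C_0$. Hence
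$$\mathcal I(w;\text{data}\mid w_0)\ge d-\log2. \tag{9}$$

Now condition on $w_0$, the past, and the next input $x$. The law of $w$ is the above Gaussian restricted to a convex cone. By the Bakry–Émery criterion and Herbst's argument (Bakry et al., 2014), the margin $t=\langle w,x\rangle$, with conditional mean $m$, satisfies
$$\mathbb Ee^{u(t-m)}\le e^{u^2\eta^2/2}\qquad\text{for all real }u.$$
Its variance is at most $\eta^2$, and the less likely label has probability at most $e^{-m^2/2\eta^2}$. The binary entropy of a probability $q$ is at most $2\sqrt q$. By Jensen's inequality, the conditional entropy of the label is at most
$$2e^{-m^2/4\eta^2}\le2e^{1/4}\,\mathbb Ee^{-t^2/4\eta^2}.$$

Sum over the $N$ queries and remove the conditioning. Whichever bins the policy chooses,
$$\mathcal I(w;\text{data}\mid w_0)\le3N\,\mathbb E\max_k\int e^{-\langle w,x\rangle^2/4\eta^2}dP_k .$$
Shrink $x$ as in App. C.1, and use
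$$e^{-t^2/4\eta^2}=\frac{\eta}{\sqrt\pi}\int e^{i\lambda t-\eta^2\lambda^2}d\lambda .$$
For $d\ge4$, the bound of Proposition 7 has integral at most $C/\omega$ over $\lambda$. By (7), the information is at most $CN\epsilon K^{2/d}$. Comparison with (9) gives $N\ge cd/(\epsilon K^{2/d})$. □

### D.2 THE UPPER BOUND

Rescale inputs to unit length. We use the following theorem of Hanneke (2016): for a class of VC dimension $d$ and any input law, $O((d+\log(1/\gamma))/\rho)$ noiseless samples yield a classifier of error at most $\rho$ with probability $1-\gamma$.

Let $\ell$ be the largest integer with
$$2^\ell\le\min(K^{2/d}/C_1,\ 1/\epsilon),$$
where $C_1$ is a large absolute constant. If $\ell<2$, then $K^{2/d}\le4C_1$ and random sampling proves the claim. Otherwise $2\le\ell\le2^d$. We use the scales $\delta=2^{-2},\dots,2^{-\ell}$. At each scale, fix a $\delta/2$-net $\mathcal N_\delta$ of the unit sphere with at most $(C/\delta)^d$ points.

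*The scheme.* For a subspace $E$ of dimension $d/2$, put $A=\delta\Pi_E+\Pi_{E^\perp}$. Let $P_{E,\delta}$ be the law of the direction of $Ag$, with $g$ standard Gaussian. Its density relative to $Q$ is
$$f(x)=\delta^{-d/2}|A^{-1}x|^{-d}\le\delta^{-d/2}.$$
Its logarithm is $(d/\delta)$-Lipschitz, and $f(x)$ has mean $1$ over uniform $E$.

Draw $n=\lfloor K/\ell\rfloor$ independent uniform subspaces at each scale. For $w_0\in\mathcal N_\delta$, call a subspace at that scale *good* if $|\Pi_{E^\perp}w_0|\le\delta$. With positive probability, both of the following hold at every scale.

1. The average of the $n$ densities is at most $2$ everywhere.
2. For every $w_0\in\mathcal N_\delta$ there are good subspaces, and their average of $|\Pi_{E^\perp}u|^2$ is at least $|u|^2/8$ for all $u\perp w_0$.

For the first property, Chernoff's bound makes the average at most $3/2$ at a given point, except with probability $\exp(-cn\delta^{d/2})$. Apply this on a $\delta/(4d)$-net and use the Lipschitz bound.

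For the second, the beta distribution shows that a subspace is good with probability $\alpha\ge(c\delta)^{d/2}$. Given that it is good, symmetry makes the mean compression of $\Pi_{E^\perp}$ to $w_0^\perp$ a scalar. That scalar is at least $(d/2-\delta^2)/(d-1)\ge1/2$. The matrix Chernoff bound (Tropp, 2012) says that a sum of independent matrices between $0$ and $I$, in dimension at most $d$ and with mean at least $\mu I$, is at least $\mu I/2$ except with probability $de^{-\mu/8}$. Thus the sum over good subspaces is at least $(n\alpha/4)I$, and their number is at most $2n\alpha$, except with probability $2de^{-cn\alpha}$.

The union bounds involve at most $\ell(Cd2^\ell)^d\le\exp(C^d)$ events. Since $n\delta^{d/2}\ge C_1^{d/2}/2^{d+1}$, they succeed for large $C_1$.

Fix such subspaces, and let $\bar P\le2Q$ be the average of all the laws $P_{E,\delta}$. The laws
$$\tfrac12P_{E,\delta}+\tfrac12(2Q-\bar P)$$
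average to $Q$, and so form a scheme of size at most $K$.

*Good bins magnify errors.* Fix $w_0\in\mathcal N_\delta$, and let $M$ be the uniform mixture of its good bins. We claim that any unit vectors $w,w'$ within $\delta$ of $w_0$ satisfy
$$M\big(\operatorname{sign}\langle w,x\rangle\ne\operatorname{sign}\langle w',x\rangle\big)\ge c_1|w-w'|/\delta,\qquad c_1=1/(256\pi). \tag{10}$$

Rescale them to $w_0+u$ and $w_0+u'$ with $u,u'\perp w_0$. Then $|u|,|u'|\le2\delta$ and $|u-u'|\ge|w-w'|$. Under $P_{E,\delta}$, the probability of disagreement is $\angle(a,a')/\pi$, where
$$a=A(w_0+u)/\delta,\qquad a'=A(w_0+u')/\delta .$$
If $E$ is good, then $|a|,|a'|\le4$. Both vectors lie on the hyperplane $\langle\cdot,\delta A^{-1}w_0\rangle=1$, whose distance from the origin is at least $1$. Therefore
$$\sin\angle(a,a')\ge\frac{|a-a'|}{16}\ge\frac{|\Pi_{E^\perp}(u-u')|}{16\,\delta}.$$
Use $|\Pi v|\ge|\Pi v|^2/|v|$ and the second property above. Each bin contains $P_{E,\delta}$ with weight $1/2$, which gives (10).

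*The policy.* First use $O(d)$ random samples to find a point of $\mathcal N_{1/4}$ within $1/4$ of the target.

Suppose that $w_0\in\mathcal N_\delta$ is within $\delta$ of $w$. Sample from $M$ and run Hanneke's learner to accuracy $\rho$ with $\gamma=e^{-2d}$. Among the halfspaces within $\delta$ of $w_0$, choose the one closest to its output under the known law $M$. This halfspace disagrees with $w$ on $M$-mass at most $2\rho$. By (10), it is within $2\rho\delta/c_1$ of $w$.

At every scale but the last, take $\rho=c_1/8$ and round the result to $\mathcal N_{\delta/2}$. This preserves the invariant at a cost of $O(d)$ queries. At the last scale take $\rho=c_1\epsilon/(2\delta)$. The result is then within $\epsilon$ of $w$, so its $Q$-error is at most $\epsilon$.

The total failure probability is at most $(\ell+1)e^{-2d}<1/4$. The total number of queries is
$$O\big(d\ell+d2^{-\ell}/\epsilon\big)=O\Big(d\log\frac1\epsilon+\frac{d}{\epsilon K^{2/d}}\Big),$$
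for every target $w$. □
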